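# Image Signature: A Sharp Threshold for Segmenting Sparse Gaussian Foregrounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—The image signature is the sign pattern of the Discrete Cosine Transform (DCT) of an image. Hou, Harel, and Koch justified its use for saliency by a lower bound of 0.5 on an expected correlation, for backgrounds occupying less than 1/6 of the spectrum. We bound the saliency map itself, at all pixels simultaneously. Our results are asymptotic in the number $N$ of pixels. They assume a Gaussian foreground on a growing set of $o(N)$ pixels, subject to a shape condition in two dimensions, a background with independent symmetric DCT coefficients, and a local blur covering many more than $\log N$ pixels. With high probability, thresholding the map labels every pixel correctly outside a boundary layer, provided the background occupies a fraction of the spectrum below
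$$\rho^*=1-\frac1\pi\int_0^\infty\arcsin\Big(\frac{\sin u}{u}\Big)\,du\approx0.369 .$$
This holds for every choice of background frequencies and amplitudes, and the constant is best possible. For independently selected frequencies with identically distributed Gaussian amplitudes, every fixed fraction below 1 is tolerated.

**Index Terms**—Saliency, image signature, figure-ground separation, arcsine law, rearrangement inequality.

## 1 Introduction

A saliency map separates figure from ground when the pixels of an object receive higher scores than the remaining pixels. Hou, Harel, and Koch [1] proposed a very simple map: keep the signs of the DCT coefficients, invert the transform, square, and blur. Their main result [1, Proposition 1] compares the reconstruction from the signs of an image with the reconstruction from the signs of its foreground. It gives an expected correlation of at least 0.5 when the background uses fewer than $N/6$ frequencies. A second proposition concerns the energy that stays on the support of a Gaussian foreground when there is no background.

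Neither statement determines whether the map separates figure from ground. A correlation of 0.5 leaves room for spurious objects brighter than the true one. We call these *ghosts*, and we determine exactly how bright they can be.

In Section 2, we consider a Gaussian foreground and a background with independent symmetric coefficients on a fraction $\rho$ of the spectrum. Under the shape and blur conditions stated there, the rescaled map is the blurred foreground mask plus a ghost of asymptotic height at most $\Gamma/(1-\rho)-1$, where $\Gamma\approx1.262$. This height is below 1 exactly when $\rho<\rho^*$. For randomly selected frequencies with Gaussian amplitudes, the height is below 0.43 for every fixed $\rho<1$. In Section 3, we construct images that attain the first bound for every $\rho$.

Compared with [1], the admissible background fraction more than doubles, and a bound on one expected correlation becomes a high-probability bound at every pixel. The sparsity requirement is relaxed from $O(N/\log^5N)$ to $o(N)$. Our distributional assumptions are stronger than those of [1, Proposition 1]. They follow the synthetic experiments of that paper, and Section 3.2 explains why its weaker assumption on signs is not enough here.

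### 1.1 Related Work

Reconstruction from phase goes back to Oppenheim and Lim [2]. Spectral saliency detectors were developed in [1], [3], [4], and [5], mainly through experiments. The closest theoretical result that we know is [1], and we know of no earlier pixelwise guarantee or sharp threshold for its map. One-bit compressed sensing [6], [7] also recovers sparse signals from signs, but those guarantees rely on random measurements, whereas our transform is fixed.

Our tools are borrowed from several areas. The splitting of a clipped Gaussian signal into a linear part and intermodulation terms is due to Van Vleck and Middleton [8] and Bussgang [9]. Up to normalization, $\Gamma$ is the zero-frequency spectral density of clipped ideal low-pass noise in that theory. Subgaussian bounds for signs of well-conditioned Gaussian vectors appear in [10] and [11]. Our covariance is singular, so we use Ball's form of the Brascamp-Lieb inequality [12] (see also [13]), with the quadratic-form argument of Hsu, Kakade, and Zhang [14]. The sharp constant comes from a torus analogue of Rogozin's density bound [15]. We derive it from the Riesz-Sobolev inequality of Christ and Iliopoulou [16], which reformulates an inequality of Tao [17].

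## 2 The Saliency Map

### 2.1 Preliminaries

Let $d\in\{1,2\}$ and $N=n^d$. Pixels are indexed by $t\in\{\frac12,\frac32,\dots,n-\frac12\}^d$ and frequencies by $j\in\{0,\dots,n-1\}^d$. The orthonormal DCT has entries
$$U_{jt}=\big(2^{\|j\|_0}/N\big)^{1/2}\chi_j(t),\qquad \chi_j(t)=\prod_{r=1}^d\cos(\pi j_rt_r/n),$$
so $U_{jt}^2\le4/N$. An image is a sum $\mathbf x=\mathbf f+\mathbf b$ of a foreground with support $T$ and a background. Table 1 collects the notation.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $\hat{\mathbf x}$, $\mathbf s$, $\bar{\mathbf x}$ | $U\mathbf x$, the signature $\operatorname{sign}(\hat{\mathbf x})$, and $U^\top\mathbf s$ |
| $k$, $\delta$, $\mu$ | The size of $T$, the ratio $k/N$, and the uniform distribution on $T$ |
| $v_j$ | $\delta^{-1}\sum_{t\in T}U_{jt}^2$ |
| $\eta(p)$ | The largest mass that a distribution $p$ gives to a row or column (to a pixel if $d=1$) |
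| $[\beta]$ | $N^{-1}\sum_j\beta(j)$ |
| $\epsilon$ | A vector in $\{\pm1\}^d$, acting entrywise |
| $Z$, $X$ | A standard Gaussian variable and its absolute value |
| $c$, $C$ | Positive absolute constants |

Let $g^i$ be the probability distribution on pixels with $g^i_t\propto\exp(-\|t-i\|^2/2\sigma^2)$. The *saliency map* and the *blurred mask* are
$$m_i=\sum_tg^i_t\,\bar x_t^2,\qquad \kappa_i=\sum_{t\in T}g^i_t.\tag{1}$$

All objects may depend on $n\to\infty$, and every $o(1)$ is uniform in the pixel $i$. We call $T$ *regular* if
$$\eta(\mu)\to0\quad\text{and}\quad\zeta:=\frac1N\sum_{j:\,v_j<1/2}\min\Big\{\sqrt k,\frac{\log N}{v_j}\Big\}\to0.\tag{2}$$
This excludes supports that lie along the zeros of too many basis functions. We make three assumptions.

- **(A1)** $T$ is deterministic and regular, $k=o(N)$, and the $f_t$, $t\in T$, are independent standard Gaussians.
- **(A2)** The $\hat b_j$ are independent, symmetrically distributed, and independent of $\mathbf f$.
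- **(A3)** $\sigma^d/\log N\to\infty$ and $\sigma=o(n)$.

The background amplitudes are unrestricted. By (A3), $\|g^i\|_\infty\le C\sigma^{-d}=o(1/\log N)$ and $\eta(g^i)\le C/\sigma=o(1)$.

For a distribution $p$ on pixels and $u\in\mathbb Z^d$, put $\phi_p(u)=\sum_tp_t\chi_u(t)$. Its absolute value has period $2n$ in each coordinate. The product formula and the orthogonality of cosines give
$$K_p(j,l):=2^d\sum_tp_t\chi_j(t)\chi_l(t)=\sum_\epsilon\phi_p(j-\epsilon l),\tag{3}$$
$$\sum_{u\in\mathbb Z_{2n}^d}\phi_p(u)^2=N\|p\|_2^2,\qquad\sum_{u_r\in\mathbb Z_{2n}}\phi_p(u)^2\le n\,\eta(p).\tag{4}$$
In the last sum, the other coordinate, if any, is held fixed.

Since $v_j=\sum_t\mu_t\prod_{r:j_r\ne0}(1+\cos(2\pi j_rt_r/n))$, we have $|v_j-1|\le\sum_{\epsilon\ne\mathbf 1}|\phi_\mu(j-\epsilon j)|$. Hence
$$[(v-1)^2]\le9\eta(\mu).\tag{5}$$
For regular $T$, the set
$$\mathcal J=\{j:\ j_r\ge1\text{ for all }r,\ \ |v_j-1|\le\eta(\mu)^{1/4}\}$$
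therefore contains all but $o(N)$ frequencies.

**Lemma 1 (Regular supports).** *The support $T$ is regular in each of the following cases.*

*(a) $\eta(\mu)\sqrt k\to0$. For $d=1$, this includes every support with $k\to\infty$.*

*(b) $d=2$ and $T$ is any union of $w\times w$ blocks, where $w^2/(\sqrt k\log N)\to\infty$.*

**Proof.** Let $j$ be uniformly random. By (5), $\mathbb P(v_j<1/2)\le36\eta(\mu)$, which proves (a).

In case (b), every row or column meeting $T$ contains at least $w$ of its pixels, so $\eta(\mu)\le1/w$. Also $w/\log N\to\infty$, because $k\ge w^2$. Put $Y_r=\min\{1,w\min(j_r,n-j_r)/n\}$ if $j_r\ge1$, and $Y_r=1$ otherwise. For $\omega=\pi j_r/n\neq0$, the mean of $\cos^2\omega t$ over $w$ consecutive pixels is at least
$$\frac12\Big(1-\frac{|\sin w\omega|}{w\sin\omega}\Big)\ge cY_r^2.$$
A maximal disjoint family of the blocks covers at least $k/9$ pixels, so $v_j\ge cY_1^2Y_2^2$.

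For $y\le1$, counting gives $\mathbb P(Y_r<y)\le2y/w$, and $E(1/Y_r)\le1+C\log n/w\le C$. Thus
$$\mathbb P(Y_1Y_2<y)\le\mathbb P(Y_2<y)+(2y/w)E(1/Y_2)\le Cy/w.$$
Together with $\mathbb P(v_j<1/2)\le36/w$, this gives $\mathbb P(v_j<y)\le C\sqrt y/w$ for all $y\le1/2$. Therefore
$$\zeta\le\frac Cw\int_0^{\sqrt k}\sqrt{\frac{\log N}{z}}\,dz=\frac{2C(\sqrt k\log N)^{1/2}}{w}\to0.\qquad\square$$

### 2.2 The Saliency Map: Pixelwise Bounds

Throughout, $q$ ranges over the odd positive integers. Write $\arcsin x=\sum_qa_qx^q$. Let $B_q$ be the density of a sum of $q$ independent uniform variables on $[-\frac12,\frac12]$. Its maximum is $c_q=B_q(0)=\frac1\pi\int_{\mathbb R}(\sin u/u)^q\,du$, and $1=c_1\ge c_3=\frac34\ge c_5\ge\cdots$. Define
$$\Gamma=\sum_qa_qc_q=\frac2\pi\int_0^\infty\arcsin\Big(\frac{\sin u}u\Big)du,\qquad\rho^*=1-\frac\Gamma2.\tag{6}$$
Numerically, $\Gamma\approx1.262$. Since $\sum_qa_q=\pi/2$, the bounds $c_5<0.599$, $c_7<0.512$, and $c_9<0.453$ already certify that $\rho^*>1/3$.

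**Proposition 1 (Signature segments the foreground).** *Assume (A1)–(A3) and fix $\rho\in[0,1)$. Suppose that $\hat{\mathbf b}$ vanishes outside a deterministic set $\Omega$ with $|\Omega|\le(\rho+o(1))N$. There is a deterministic $\lambda\ge(\frac2\pi(1-\rho)^2-o(1))N/k$ such that, with probability tending to 1, all pixels $i$ satisfy*
$$\kappa_i-o(1)\ \le\ \frac{m_i}\lambda\ \le\ \kappa_i+D+o(1),\qquad D=\frac\Gamma{1-\rho}-1.\tag{7}$$
*If $\rho<\rho^*$, then $D<1$. On the same event, thresholding at $\lambda(1+D)/2$ then correctly labels every pixel of $T$, and of its complement, whose distance from the opposite set exceeds $C_\rho\sigma$. Here $C_\rho$ depends only on $\rho$.*

**Proof.** Write $\hat f_j=\sqrt{\delta v_j}\,Z_j$, where $Z_j$ is standard Gaussian (set $Z_j=0$ if $v_j=0$). Then $E(s_j\mid\mathbf f)=h_j(Z_j)$, where
$$h_j(z)=E\operatorname{sign}\big(\sqrt{\delta v_j}\,z+\hat b_j\big)$$
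is odd, nondecreasing, and bounded by 1. For $j\in\mathcal J$, expand $h_j=\sum_q\alpha_q(j)H_q$ in orthonormal Hermite polynomials. Set $\alpha_q(j)=0$ for $j\notin\mathcal J$, and let
$$L=[\alpha_1]^2,\qquad V=\sum_qc_q[\alpha_q^2],\qquad\lambda=L/\delta.$$
The proof rests on the following estimate, which Sections 2.3–2.5 establish from (A1)–(A3) alone. With probability tending to 1,
$$-o(1)\le\delta m_i-L\kappa_i\le V-L+o(1)\quad\text{for all }i.\tag{8}$$

For $j\in\mathcal J\setminus\Omega$, we have $h_j=\operatorname{sign}$, and the arcsine law gives $\alpha_q(j)^2=\frac2\pi a_q$. For every $j\in\mathcal J$, Chebyshev's association inequality gives
$$\alpha_1(j)=E(Xh_j(X))\ge\sqrt{2/\pi}\,Eh_j(X)\ge\sqrt{2/\pi}\sum_q\alpha_q(j)^2.\tag{9}$$
Put $P=|\mathcal J\setminus\Omega|/N\ge1-\rho-o(1)$ and $Y=\sqrt{\pi/2}\,[\alpha_1\mathbf 1_\Omega]\ge0$. Then $L=\frac2\pi(P+Y)^2$. Since $c_q\le1\le\Gamma$,
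$$V\le\tfrac2\pi\Gamma P+Y\le\tfrac2\pi\Gamma(P+2Y)\le\Gamma L/P.$$
Dividing (8) by $L$ proves (7).

Finally, if $D<1$, choose $C_\rho$ so that each $g^i$ has mass less than $(1-D)/4$ beyond distance $C_\rho\sigma$ from $i$. The labeling statement then follows from (7). $\square$

Thus, for $\rho<\rho^*$, the map ranks all pixels outside the boundary layer perfectly, and the area under their ROC curve is 1. Much denser backgrounds are allowed when their frequencies are random.

**Proposition 2 (Random frequencies).** *Assume (A1)–(A3) and fix $\rho<1$. Suppose that the $\hat b_j$ are identically distributed, that $\mathbb P(\hat b_j\ne0)\le\rho$, and that the distribution function $F$ of $|\hat b_j|$ is concave on $[0,\infty)$. Then (7) and the labeling statement hold with $D=\frac34(\frac\pi2-1)<0.43$.*

**Proof.** For $z>0$ and $j\in\mathcal J$, we have $h_j(z)=F(\sqrt{\delta v_j}\,z)\ge1-\rho$. Thus $L\ge\frac2\pi(1-\rho)^2-o(1)$. Concavity gives $|F(yx)-F(x)|\le|y-1|$ for $x,y>0$. So $\alpha_1$ varies by $o(1)$ over $\mathcal J$, and $[\alpha_1^2]=L+o(1)$.

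Let $\theta=Eh_j(X)/EX$. By concavity, $h_j(x)-\theta x$ passes from nonnegative to nonpositive values as $x>0$ increases. It has mean zero at $X$, and $h_j$ is nondecreasing, so $E\big(h_j(X)(h_j(X)-\theta X)\big)\le0$. With the first inequality in (9), this gives
$$\sum_q\alpha_q(j)^2\le\theta\,\alpha_1(j)\le\frac\pi2\alpha_1(j)^2.$$
Since $c_q\le\frac34$ for $q\ge3$, we obtain $V-L\le\frac34(\frac\pi2-1)L+o(1)$. Now apply (8) as before. $\square$

Proposition 2 covers frequencies selected independently with probability $\rho$ and given centered Gaussian amplitudes of any common variance. It is consistent with the observation in [1] that a foreground remains visible when 3,000 of 4,096 frequencies are occupied.

The correlation studied in [1] is much easier to bound. In the setting of Proposition 1, both $\|\bar{\mathbf f}\|^2$ and $\|\bar{\mathbf x}\|^2$ lie between $|\mathcal J|$ and $N$ almost surely. Moreover, $E\langle\bar{\mathbf f},\bar{\mathbf x}\rangle=\sum_jE|h_j(Z_j)|\ge|\mathcal J\setminus\Omega|$. This counting argument, which is that of [1], gives an expected correlation of at least $1-\rho-o(1)$.

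### 2.3 The Map Concentrates at Every Pixel

Fix $i$, and write $g=g^i$ and $G=U\operatorname{diag}(g)U^\top$. Then $\|G\|=\|g\|_\infty$, $\operatorname{tr}G=1$, and $G_{jj}\le4/N$. Define the seminorm $\|\mathbf u\|_g^2=\delta\,\mathbf u^\top G\mathbf u$, so that $\delta m_i=\|\mathbf s\|_g^2$. Given functions $\psi_j$ and a set $I$ of frequencies, let $\psi_I$ be the vector with entries $\psi_j(Z_j)$ on $I$ and zero elsewhere.

**Lemma 2.** *The maximum over $i$ of $\big|\delta m_i-E\|h_{\mathcal J}\|_{g^i}^2\big|$ tends to 0 in probability.*

**Proof.** We use two known tools. First, suppose that $Ee^{\langle\mathbf y,\mathbf u\rangle}\le e^{\mathbf y^\top\Delta\mathbf y/2}$ for all $\mathbf y$, and let $\Sigma=G^{1/2}\Delta G^{1/2}$. Then
$$\mathbf u^\top G\mathbf u\le2\operatorname{tr}\Sigma+8\|\Sigma\|\log N\tag{10}$$
holds in expectation, and also with probability at least $1-N^{-2}$ [14]. Indeed, for $\theta=1/(4\|\Sigma\|)$, averaging over $\mathbf y\sim\mathcal N(0,2\theta G)$ gives $Ee^{\theta\mathbf u^\top G\mathbf u}\le\det(\mathrm{Id}-2\theta\Sigma)^{-1/2}\le e^{2\theta\operatorname{tr}\Sigma}$. Jensen's and Markov's inequalities give the two claims.

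Second, let $\mathbf w_j$ be unit vectors and $p_j>0$ weights with $\sum_jp_j\mathbf w_j\mathbf w_j^\top=\mathrm{Id}_k$. For a standard Gaussian vector $\mathbf f$ and nonnegative functions $\Phi_j$, the Brascamp-Lieb inequality [12] gives
$$E\prod_j\Phi_j(\langle\mathbf f,\mathbf w_j\rangle)^{p_j}\le\prod_j\big(E\Phi_j(Z)\big)^{p_j}.\tag{11}$$
The nonzero rows of $U$ restricted to $T$, once normalized, satisfy this condition with $p_j=\delta v_j$.

Suppose that $v_j>0$ on $I$ and that $Ee^{y\psi_j(Z)}\le e^{\tau y^2/2}$ for all real $y$. Applying (11) to $\Phi_j=e^{y_j\psi_j/p_j}$ shows that (10) applies to $\psi_I$, with $\Delta=\operatorname{diag}(\tau/\delta v_j)$ on $I$. Writing $S_I=N^{-1}\sum_{j\in I}1/v_j$, we obtain
$$\|\psi_I\|_g^2\le C\tau\Big(S_I+\log N\cdot\min\Big\{S_I,\frac{\|g\|_\infty}{\min_Iv_j}\Big\}\Big),\tag{12}$$
in expectation and with probability at least $1-N^{-2}$. Each estimate below fails with probability $O(N^{-2})$.

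*Background signs.* Given $\mathbf f$, the variables $s_j-h_j(Z_j)$ are independent and centered, each with range at most 2. Hoeffding's lemma and (10), with $\Delta=\mathrm{Id}$, bound the squared seminorm of this vector by $\delta(2+o(1))=o(1)$.

*Frequencies outside $\mathcal J$.* Let $I_0$ contain those with $v_j<1/2$ and $v_j\sqrt k\le\log N$. Let $I_1$ contain the others with $v_j<1/2$, and let $I_2$ contain the rest. The bound on the entries of $U$ gives $\|h_{I_0}\|_g\le2\sqrt k|I_0|/N\le2\zeta$. On $I_1$, we have $S_{I_1}\log N\le\zeta$. On $I_2$, we have $v_j\ge1/2$ and $S_{I_2}=o(1)$. By (12) with $\tau=1$, these two parts also have seminorm $o(1)$.

*Frequencies in $\mathcal J$.* Fix $\xi\in(0,1]$, and let $h_j^\xi(z)$ be the mean of $h_j$ over $[z-\xi,z+\xi]$. This function is odd and $1/\xi$-Lipschitz. The remainder $\psi_j=h_j-h^\xi_j$ is odd and satisfies $|\psi_j(z)|\le h_j(z+\xi)-h_j(z-\xi)\le2$. Integration gives $E|\psi_j(Z)|\le2\xi$. Hence
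$$Ee^{y\psi_j(Z)}\le1+\xi(\cosh2y-1)\le e^{\tau(\xi)y^2/2},$$
where $\tau(\xi)=\sup_{y\ne0}2y^{-2}\log(1+\xi(\cosh2y-1))$. We have $\tau(\xi)\to0$ as $\xi\to0$, because the expression is at most $4/|y|$ and tends to zero uniformly for bounded $y$. By (12), $\|\psi_{\mathcal J}\|_g^2$ and its expectation are at most $C\tau(\xi)$.

The function $\mathbf f\mapsto\|h^\xi_{\mathcal J}\|_g$ has Lipschitz constant at most $\sqrt{2\|g\|_\infty}/\xi=o(1/\sqrt{\log N})$. By Gaussian concentration, it lies within $o(1)$ of its root mean square. Combining the estimates gives
$$\Big|\|\mathbf s\|_g-\big(E\|h_{\mathcal J}\|_g^2\big)^{1/2}\Big|\le C\sqrt{\tau(\xi)}+o(1).$$
Also $E\|h_{\mathcal J}\|_g^2\le C$ by (12). Take a union bound over the $N$ pixels, and then let $\xi\to0$. $\square$

The same smoothing controls the Hermite tails. We have $E\psi_j(Z)^2\le4\xi$. The derivative bound shows that the part of $h_j^\xi$ of degree above $M$ has squared norm at most $1/(M\xi^2)$. Taking $\xi=M^{-1/3}$ gives
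$$\sum_{q>M}\alpha_q(j)^2\le10M^{-1/3}.\tag{13}$$

### 2.4 The Mean of the Map

For a distribution $p$ on pixels, let $\tilde p$ be the law of $\epsilon t$ on the torus $(\mathbb R/2n\mathbb Z)^d$, where $t\sim p$ and $\epsilon$ is independent and uniform. Its Fourier transform is $\phi_p$. For odd $q$, the function
$$W^i_q=2^dk\;\tilde g^i*\tilde\mu^{*q}$$
is supported on $\mathbb Z_{2n}^d$. It takes values in $[0,1]$, since $\tilde\mu$ is uniform on $2^dk$ points.

For $\beta$ supported on $\mathcal J$, put $\check\beta(y)=N^{-1}\sum_j\beta(j)\chi_j(y)$. Orthogonality gives
$$\check\beta(0)=[\beta],\qquad\sum_{y\in\mathbb Z_{2n}^d}\check\beta(y)^2=[\beta^2].\tag{14}$$
With $A=U^\top\operatorname{diag}(\alpha_1)U$, define
$$Q_1(i)=\sum_tg^i_t\sum_{t'\in T}A_{tt'}^2,\qquad Q_q(i)=\sum_yW^i_q(y)\,\check\alpha_q(y)^2\quad(q\ge3).\tag{15}$$

**Lemma 3.** *We have $E\|h_{\mathcal J}\|_{g^i}^2=\sum_qQ_q(i)+o(1)$, and*
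$$-o(1)\le Q_1(i)-L\kappa_i\le[\alpha_1^2]-L+o(1).\tag{16}$$

**Proof.** Let $R$ be the correlation matrix of $(Z_j)_{j\in\mathcal J}$. On $\mathcal J$, we have $R_{jl}=K_\mu(j,l)/\sqrt{v_jv_l}$ and $G_{jl}=K_g(j,l)/N$. By Hermite orthogonality, the expectation equals $\sum_qE_q$, where
$$E_q=\delta\sum_{j,l\in\mathcal J}\alpha_q(j)\alpha_q(l)\,G_{jl}R_{jl}^q.$$
The matrices $(G_{jl}R_{jl}^{q-1})$ and $(2/\delta)\mathrm{Id}-R$ are positive semidefinite, so the Schur product theorem gives $0\le E_q\le8[\alpha_q^2]$. Also $0\le Q_q\le[\alpha_q^2]$ for $q\ge3$. In view of (13), it suffices to show that $E_q=Q_q+o(1)$ for each fixed $q$.

The term $E_1$ is $Q_1$ with $\alpha_1(j)$ replaced by $\alpha_1(j)/\sqrt{v_j}$. This replacement changes $A$ by $o(1)$ in operator norm, so $E_1=Q_1+o(1)$.

Let $q\ge3$. By (3) and (4), $|K_p|\le4$ and $\sum_{j,l}K_\mu(j,l)^2\le CN/\delta$. We may therefore drop the factors $v_j$:
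$$E_q=\frac\delta N\sum_{j,l}\alpha_q(j)\alpha_q(l)K_g(j,l)K_\mu(j,l)^q+o(1).$$
Use (3) to expand $K_gK_\mu^q$ into monomials indexed by $q+1$ sign vectors. Consider a monomial whose sign vectors are not all equal, and let $\epsilon$ belong to its $\phi_\mu$ factor of largest absolute value. Since $q\ge3$, the monomial is bounded in absolute value by
$$\phi_\mu(j-\epsilon l)^2\,|\phi_p(j-\epsilon'l)|$$
for some $\epsilon'\ne\epsilon$ and $p\in\{g,\mu\}$.

To sum such an expression, put $u=j-\epsilon l$ and choose $r$ with $\epsilon_r\ne\epsilon'_r$. The values $u_r\pm2l_r$ are distinct modulo $2n$ as $l_r$ varies. By (4) and the Cauchy-Schwarz inequality, the sum over $j,l$ is at most
$$\sum_{u\in\mathbb Z_{2n}^d}\phi_\mu(u)^2\sum_l\big|\phi_p(u+(\epsilon-\epsilon')l)\big|\le\frac Nk\cdot N\sqrt{\eta(p)}=o(N/\delta).$$
These monomials are thus negligible. The remaining ones add up to
$$\sum_\epsilon(\phi_g\phi_\mu^q)(j-\epsilon l)=\frac1k\sum_yW_q^i(y)\chi_j(y)\chi_l(y),$$
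and they contribute exactly $Q_q(i)$.

To prove (16), let $\beta$ be supported on $\mathcal J$ with $|\beta|\le1$. The product formula gives
$$(U^\top\operatorname{diag}(\beta)U)_{tt'}=\sum_\epsilon\check\beta(t-\epsilon t').\tag{17}$$
For $\epsilon\ne\mathbf 1$, the point $t-\epsilon t$ determines a coordinate of $t$. Hence $\sum_tg_t\check\beta(t-\epsilon t)^2\le\eta(g)=o(1)$ by (14). So the diagonal of (17) differs from $[\beta]$ by $o(1)$ in $L^2(g)$. Taking $\beta=\alpha_1$ and $\beta=\alpha_1^2$, we get
$$\sum_tg_t(A_{tt}-[\alpha_1])^2=o(1),\qquad\sum_tg_t\sum_{t'}A_{tt'}^2=[\alpha_1^2]+o(1).\tag{18}$$
The terms of $Q_1(i)$ with $t'=t$ therefore sum to $L\kappa_i+o(1)$. The others are nonnegative and sum to at most $[\alpha_1^2]-L+o(1)$. $\square$

### 2.5 Rearrangement Bounds the Ghosts

**Lemma 4.** *For each fixed odd $q\ge3$, we have $\max_{i,y}W_q^i(y)\le c_q+o(1)$.*

**Proof.** Give the torus its normalized Haar measure. For a measurable set $S$, let $S^\star$ be the centered arc of $\mathbb R/\mathbb Z$ with the same measure. For a nonnegative function $\Phi$, let $\Phi^\star$ be the corresponding symmetric decreasing rearrangement. The Riesz-Sobolev inequality for compact connected Abelian groups [16, Theorem 1.1 and (1.8)] states that
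$$\langle\Phi_1*\Phi_2,\Phi_3\rangle\le\langle\Phi_1^\star*\Phi_2^\star,\Phi_3^\star\rangle.$$

Let $\mathcal B$ be the union of the unit cubes centered at the points of the support of $\tilde\mu$. It has measure $\delta$. We claim that
$$\int_S\mathbf 1_{\mathcal B}^{*M}\le\int_{S^\star}\mathbf 1_{\mathcal B^\star}^{*M}\quad\text{for all }S\text{ and all integers }M\ge1.$$
This is clear for $M=1$. For the induction step, the cited inequality gives
$$\int_S\mathbf 1_{\mathcal B}^{*(M+1)}\le\big\langle(\mathbf 1_{\mathcal B}^{*M})^\star,\ \mathbf 1_{\mathcal B^\star}*\mathbf 1_{S^\star}\big\rangle.$$
The second function is symmetric decreasing, so it is a positive mixture of indicators of centered arcs. By the induction hypothesis, the integral of $(\mathbf 1_{\mathcal B}^{*M})^\star$ over each such arc is at most that of $\mathbf 1_{\mathcal B^\star}^{*M}$. The claim follows.

Shrinking $S$ gives $\mathbf 1_{\mathcal B}^{*q}\le\delta^{q-1}c_q$ once $q\delta\le1$. Let $\upsilon$ be the uniform density on $[-\frac12,\frac12]^d$. We have shown that the Lebesgue density of $(\tilde\mu*\upsilon)^{*q}$ is at most $c_q/(2^dk)$. Convolving with $\tilde g^i$ and evaluating at an integer point $y$ gives
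$$\sum_{z\in\mathbb Z^d}\upsilon^{*q}(z)\,W^i_q(y-z)\le c_q.$$
The weights $\upsilon^{*q}(z)$ are nonnegative, sum to 1, and vanish unless $\|z\|_\infty\le q/2$.

Finally, $g^i$ is a product of unimodal sequences with maxima at most $C/\sigma$. A unit shift therefore changes $\tilde g^i$ by at most $C/\sigma$ in $\ell^1$, and changes $W^i_q$ by at most $C/\sigma$ at each point. Hence $W^i_q(y)\le c_q+Cq/\sigma$. $\square$

By Lemma 4 and (14), $0\le Q_q(i)\le c_q[\alpha_q^2]+o(1)$ for each fixed $q\ge3$. The tail bound (13) allows us to sum over $q$. With Lemmas 2 and 3, this proves (8) and completes the proofs of Propositions 1 and 2.

## 3 Extremal Images

### 3.1 The Threshold Is Sharp

Our extremal foreground consists of a strip with a narrow gap and a small, distant object. Clipping partly fills the gap, and a comb-shaped background spectrum adds shifted copies of the strip to it. The small object gains from neither effect.

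**Proposition 3 (The ghost bound is attained).** *Fix $d\in\{1,2\}$ and $\rho\in[0,1)$, and let $\sigma$ satisfy (A3). There are images satisfying the hypotheses of Proposition 1, and pixels $i\notin T$ and $i'\in T$, such that*
$$\frac{m_i}\lambda\to\frac\Gamma{1-\rho}-1,\qquad\frac{m_{i'}}\lambda\to1$$
*in probability. The distance of each pixel from the opposite set, divided by $\sigma$, tends to infinity. If $\rho>\rho^*$, then with probability tending to 1 no threshold labels both pixels correctly.*

**Proof.** Choose integers with
$$\max(\sigma,n^{2/3})\ll w\ll\ell\ll z\ll a\ll n,$$
where each ratio tends to infinity, and put $z'=\lfloor n/2\rfloor$. Let
$$T=\{t:\ t_1<a,\ |t_1-z|>w\}\ \cup\ \{t:\ |t_1-z'|<w\}.$$
Then $k=an^{d-1}=o(N)$, and $T$ is regular by Lemma 1. Choose pixels with $i_1=z+\frac12$ and $i'_1=z'+\frac12$.

Let $\Psi$ be the $2\pi$-periodic function that equals 0 on $(-\pi\rho,\pi\rho)$ and 1 on the rest of $[-\pi,\pi]$. Its Fourier coefficients are real and satisfy $\Psi_0=\sum_\nu\Psi_\nu^2=1-\rho$. Put
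$$\Omega=\{j:\Psi(\pi j_1\ell/n)=0\},$$
and let $\hat b_j=\pm N$ on $\Omega$, with independent fair signs. Then $Eh_j(Z)^2\le N^{-2}$ on $\Omega$.

The points $\pi j_1\ell/n$ have spacing $o(1)$ and cover a growing number of periods, so they equidistribute modulo $2\pi$. Let $\gamma_q$ be the Hermite coefficients of the sign function, so that $\gamma_q^2=\frac2\pi a_q$. Let $y_\nu$ be $\nu\ell$ times the first coordinate vector. For fixed $q$ and $\nu$, equidistribution gives
$$|\Omega|/N\to\rho,\qquad\check\alpha_q(y_\nu)\to\gamma_q\Psi_\nu,\qquad[\alpha_q^2]\to\gamma_q^2\sum_\nu\Psi_\nu^2.\tag{19}$$
In particular, $L\to\frac2\pi(1-\rho)^2$. Comparing (19) with (14), we find
$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\sum_{y\notin\{y_\nu:\,|\nu|\le M\}}\check\alpha_q(y)^2=0.\tag{20}$$

*The linear term.* All but $o(1)$ of the mass of each blur lies within $w/2$ of its center. Let $t$ be such a pixel, and let $t'=t+y_\nu$ with $\nu$ fixed. For $\epsilon\ne\mathbf 1$ and any fixed $M$, the point $t-\epsilon t'$ eventually lies outside $\{y_{\nu'}:|\nu'|\le M\}$. By (17), (19), and (20), $A_{tt'}\to\gamma_1\Psi_\nu$ uniformly in $t$. By (18), these entries exhaust the weighted row energy as the range of $\nu$ grows.

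Near $i$, the pixel $t+y_\nu$ lies in $T$ exactly when $\nu\ne0$. Near $i'$, it does so exactly when $\nu=0$. Hence
$$Q_1(i)\to\tfrac2\pi\big((1-\rho)-(1-\rho)^2\big),\qquad Q_1(i')\to\tfrac2\pi(1-\rho)^2.$$

*The higher terms.* Fix $q\ge3$, and let $\mu_0$ be uniform on $\{t:t_1<a\}$, which also has $k$ pixels. Replacing the factors $\tilde\mu$ by $\tilde\mu_0$ one at a time changes $W_q$ by at most $q\|\mu-\mu_0\|_1=4qw/a=o(1)$. Riemann sums give
$$2^dk\,\tilde\mu_0^{*q}(t)=B_q(t_1/2a)+o(1),$$
uniformly over half-integer points with $|t_1|\le n$. Since $\ell,z\ll a\ll z'$, it follows that $W^i_q(y_\nu)\to c_q$ and $W^{i'}_q(y_\nu)\to0$. Using (19), (20), and $0\le W_q\le1$, we obtain
$$Q_q(i)\to\tfrac2\pi a_qc_q(1-\rho),\qquad Q_q(i')\to0.$$

Sum over $q$ using (13), and apply Lemmas 2 and 3. In probability,
$$\delta m_i\to\tfrac2\pi\big((1-\rho)\Gamma-(1-\rho)^2\big),\qquad\delta m_{i'}\to\tfrac2\pi(1-\rho)^2.$$
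Division by $L$ completes the proof. $\square$

For $\rho^*<\rho<1/2$, these images have expected correlation above 0.5, by the remark at the end of Section 2.2, and yet their maps cannot be thresholded correctly. The conclusion of [1, Proposition 1] therefore does not imply segmentation.

### 3.2 Backgrounds with Coherent Signs

The argument in [1] assumes only that each background sign agrees with the corresponding foreground sign with probability 1/2. Since $\mathbf f$ is symmetric, this permits deterministic backgrounds, and these can create much brighter ghosts.

Fix $\rho>0$ and any pixel $t$. Let $\Omega$ consist of the $\lceil\rho N\rceil$ frequencies with the largest $|U_{jt}|$, and set $\hat b_j=N\operatorname{sign}(U_{jt})$ on $\Omega$. With probability tending to 1,
$$\bar x_t=\sum_{j\in\Omega}|U_{jt}|+\sum_{j\notin\Omega}U_{jt}\operatorname{sign}(\hat f_j).$$
The first sum is at least $\rho\sqrt N/2$, because $\sum_{j\in\Omega}U_{jt}^2\ge\rho$. The second is symmetrically distributed. So $m_t\ge c\rho^2N/\sigma^d$ with probability at least $\frac12-o(1)$, wherever $t$ lies. When $k/\sigma^d\to\infty$, this exceeds the scale $N/k$ of Proposition 1 by an unbounded factor.

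## 4 Conclusion

For regular sparse Gaussian foregrounds, backgrounds with independent symmetric DCT coefficients, and blurs satisfying (A3), we determined the largest asymptotic error of the image signature saliency map. Relative to the blurred foreground mask, it is $\Gamma/(1-\rho)-1$. Thresholding the map succeeds outside a boundary layer for every background spectrum of density below $\rho^*\approx0.369$, and it can fail at every larger density. With independently selected frequencies and identically distributed Gaussian amplitudes, it succeeds at every fixed density below 1. Non-Gaussian foregrounds and error bounds for small images are not covered by these results.
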